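# Robust Decomposition of $\ell_1$-Conditioned Tensors with Error Independent of Rank and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the factorization of a low-rank tensor after a corruption with arbitrary support and bounded total mass. Suppose the three factor matrices of a real tensor $\boldsymbol X$ have $\ell_1$ condition number at most $\kappa\ge2$. Given $\boldsymbol X+\boldsymbol Y$, our randomized algorithm finds the rank one terms of $\boldsymbol X$ with total entrywise $\ell_1$ error $\kappa^{O(1)}\|\boldsymbol Y\|_1$, up to an exponentially small additive term. Its running time is polynomial in $\kappa$ and the input size. The error bound involves neither the rank, the dimension nor the weights, and polynomial dependence on $\kappa$ is necessary. For bounded $\kappa$, it follows that single topic models and three-view mixtures can be learned to error $O(\delta)$ when a $\delta$ fraction of the samples is adversarial, however many components they have.

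## 1 Introduction

The trigram distribution of a single topic model is a low-rank tensor whose factors are the topics, and many other latent variable models can be learned in the same way [1]. With this application in mind, Shah, Rao and Tang [22] asked how to factor a tensor that an adversary has corrupted. They combined random contractions, convex programming and Leurgans' algorithm [19]. Their method, like later ones [2, 11, 13], needs incoherent factors and a corruption with suitably sparse support.

An adversary who writes documents obeys a different constraint. By replacing a $\delta$ fraction of a corpus, it can alter any set of entries of the trigram tensor, but it moves the tensor by at most $2\delta$ in $\ell_1$ norm. We ask whether the topics can then be recovered with total error $O(\delta)$, even if there are far more than $1/\delta$ of them.

Existing guarantees do not reach this regime. Perturbation bounds for Leurgans' algorithm and the power method [1, 6, 15], and the robust form of Kruskal's theorem [7], lose factors polynomial in the rank or dimension. Sum-of-squares methods and their spectral versions [16, 20, 21] tolerate more noise, but measure it in Euclidean operator norms against components of comparable size. Entrywise $\ell_1$ approximation [23] needs no assumptions, but loses a factor polynomial in the rank and does not identify the terms. Robust statistics has removed the dimension from many error bounds [9, 18], but its general results for mixtures, such as [5], fix the number of components.

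We give a positive answer under one assumption, a quantitative $\ell_1$ version of the linear independence assumed in [22]. The theorem holds for all real tensors satisfying it, without nonnegativity, orthogonality, randomness or a lower bound on the weights. To our knowledge, even the uniqueness statement that it implies is new. The adversary can erase many components outright, so we bound the sum of the errors over all components.

Our guarantee is incomparable with that of [22], which allows entries of unbounded size and gives exact recovery. The exponent of $\kappa$ in our bounds is large, and we make no claim of practical efficiency.

### 1.1 Problem Setup

For vectors, matrices and tensors, $\|\cdot\|_1$ is the sum of the absolute values of the entries. We observe $\boldsymbol Z=\boldsymbol X+\boldsymbol Y\in\mathbb R^{n_1\times n_2\times n_3}$, where

$$\boldsymbol X=\sum_{h=1}^r\boldsymbol T_h,\qquad \boldsymbol T_h=\lambda_h\,u_h\otimes v_h\otimes w_h,\qquad \lambda_h>0,\quad \|u_h\|_1=\|v_h\|_1=\|w_h\|_1=1. \tag{1}$$

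The corruption $\boldsymbol Y$ is arbitrary. Put $\varepsilon=\|\boldsymbol Y\|_1$, $n=\max n_i$ and $\mathcal T=(\boldsymbol T_h)_{h\le r}$. The factor matrices $U,V,W$ have columns $u_h,v_h,w_h$.

The three modes are indexed by $x,y,z$, and $Z_x$ is the slice with first index $x$. Contractions are written as arguments: $\boldsymbol Z(\cdot,\cdot,f)$ is the matrix $\sum_z\boldsymbol Z_{xyz}f(z)$, and $\boldsymbol Z(\cdot,\psi,f)$ is that matrix times $\psi$.

The distance between two lists of rank one tensors is

$$D(\mathcal A,\mathcal B)=\min\sum_j\|\boldsymbol A_j-\boldsymbol B_j\|_1,$$

where the lists may be padded with zeros and reordered. It satisfies the triangle inequality and can be computed by bipartite matching.

### 1.2 Conditioning

**Assumption 1.1.** For a known $\kappa\ge2$ and all $c\in\mathbb R^r$, each of $\|Uc\|_1$, $\|Vc\|_1$, $\|Wc\|_1$ is at least $\|c\|_1/\kappa$.

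Any linearly independent factors satisfy this for some $\kappa$. The parameter was used for mixture models by Kleinberg and Sandler [17]. It is known as the $\ell_1$ condition number in topic modeling [3], and as observability in the study of hidden state processes [14].

If every topic gives total probability $b$ to its own anchor words [4], we can take $\kappa=\max(2,1/b)$. Anchors are not required. If some rule guesses each topic from one word with probability $\frac12+b$, diagonal dominance of its confusion matrix gives $\kappa=\max(2,1/(2b))$. In both cases $\kappa$ is independent of $r$ and $n$. This is a real restriction: for dense Gaussian factors, $\kappa$ is at least of order $\sqrt r$.

The assumption passes to any subset of the terms. It also implies

$$\|u_g\pm u_h\|_1\ge 2/\kappa\quad(g\ne h),\qquad \sum_z|\boldsymbol X_{xyz}|\ge\frac1\kappa\sum_h\lambda_h|u_h(x)||v_h(y)|, \tag{2}$$

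and the same statements with the modes permuted.

## 2 Algorithm for Robust Tensor Decomposition

For a matrix $A$, let $\|A\|_{1,2}$ be the sum of the Euclidean norms of its rows. For a family of matrices, let $\|(E_j)\|_{1,2}=\sum_{x,y}(\sum_jE_j(x,y)^2)^{1/2}$. This is at most $\sum_j\|E_j\|_1$.

A *probe* is a matrix whose rows have Euclidean norm at most $\kappa$. Its columns serve as contraction vectors. Probes $\Phi,\Psi,\Xi,F$ have columns $\phi_j,\psi_j,\xi_j,f_j$. The triangle and Cauchy–Schwarz inequalities give

$$\|AF\|_{1,2}\le\kappa\|A\|_1,\qquad \sum_j\|E_j\psi_j\|_1\le\kappa\|(E_j)\|_{1,2}, \tag{3}$$

and therefore

$$\|(\boldsymbol Y(\cdot,\cdot,f_j))\|_{1,2}\le\kappa\varepsilon,\qquad\sum_j\|\boldsymbol Y(\cdot,\psi_j,\xi_j)\|_1\le\kappa^2\varepsilon. \tag{4}$$

These bounds do not depend on the number of contractions. The next lemma shows that probes can isolate all the components at once. Assumption 1.1 is in force from here on.

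**Lemma 2.1.** *(a) For all matrices $C$ and $\Delta_j$, we have $\|UC\|_{1,2}\ge\|C\|_{1,2}/\kappa$ and $\|(U\Delta_jV^T)\|_{1,2}\ge\|(\Delta_j)\|_{1,2}/\kappa^2$, and likewise in the other modes.*

*(b) There are probes $\Phi^*,\Psi^*,\Xi^*$ with $U^T\Phi^*=V^T\Psi^*=W^T\Xi^*=I$.*

*Proof.* For a standard Gaussian vector $t$, we have $\|A\|_{1,2}=\sqrt{\pi/2}\,\mathbb E\|At\|_1$. Part (a) follows by applying Assumption 1.1 to $Ct$, and twice to $\sum_jt_j\Delta_j$.

For $s\in\{\pm1\}^r$, the functional $Uc\mapsto\langle s,c\rangle$ has norm at most $\kappa$. By Hahn–Banach there is $f_s$ with $U^Tf_s=s$ and $\|f_s\|_\infty\le\kappa$. Put $\Phi^*=\mathbb E[f_ss^T]$ for uniform $s$. Then $U^T\Phi^*=I$, and Bessel's inequality bounds each row norm by $\kappa$. □

Part (b) is an instance of the classical extension property of 2-summing operators [10]. The Euclidean norm matters here. A left inverse whose $\ell_1\to\ell_1$ norm is bounded in terms of $\kappa$ alone need not exist [8].

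Our algorithm alternates two subroutines, which are specified in the supplementary material. The first, COARSE, is a local form of Leurgans' algorithm. Two global contractions produce $r$ eigenvalues, which are too crowded to resolve. However, components carrying most of the weight each make up a substantial share of some slices, a phenomenon related to a theorem of Dor [12]. We therefore pair one slice with a random combination of neighboring slices, and seek approximate eigenvectors of this pencil among probes. An extra constraint suppresses the many components that are individually small in the slice.

**Lemma 2.2.** *There is an absolute constant $C_1\geq 1$ such that the following holds for $0<\eta\le\frac12$. If $\sum_h\lambda_h\le1$ and $\varepsilon\le(\eta/\kappa)^{C_1}$, then with probability at least $0.9$, $\mathrm{COARSE}(\boldsymbol Z,\eta)$ returns a list within distance $\eta$ of $\mathcal T$.*

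This alone gives an error that is a small power of $\varepsilon$. To make it linear, we subtract what has been found and decompose the remainder. The found terms must first be made much more accurate than the mass that is still missing. The second subroutine, PURIFY, does this by a Gauss–Newton step that may also reject terms.

Call a list *$(\delta,\ell)$-good* if it is within distance $\delta$ of $(\boldsymbol T_h)_{h\in G}$ for some $G$ with $\sum_{h\notin G}\lambda_h\le\ell$.

**Lemma 2.3.** *Let $K=C_2\kappa^7$ for a sufficiently large absolute constant $C_2$. If $\mathcal A$ is $(\delta,\ell)$-good and $\delta\ge K\varepsilon$, then $\mathrm{PURIFY}(\boldsymbol Z,\mathcal A,\delta)$ returns a $(\delta/2,\ell+K\delta)$-good list.*

Fix $\eta=1/(24K)$, and let $k$ be the least integer with $2^{-k}\le(\eta/\kappa)^{C_1}$.

---

**Algorithm 1** Decomposition under $\ell_1$ corruption

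1. **Input:** tensor $\boldsymbol Z$, bound $\kappa$, precision parameter $N$.
2. Let $\mathcal A_0$ be empty, and return it if $\boldsymbol Z=0$. Put $\delta_i=2^{1-i}\kappa\|\boldsymbol Z\|_1$ and $N'=N+\lceil\log_2 10\kappa\rceil$.
3. For $i=0,\dots,N'-1$:
   - (a) Starting from $\mathcal A_i$, apply PURIFY $k$ times, with parameters $\delta_i,\delta_i/2,\dots,\delta_i/2^{k-1}$. Call the result $\mathcal B$.
   - (b) Run COARSE independently $\Theta(N')$ times on $(\boldsymbol Z-\sum_j\boldsymbol B_j)/(2K\delta_i)$. Select an output within distance $2\eta$ of more than half of the outputs.
   - (c) Multiply it by $2K\delta_i$ and append it to $\mathcal B$, obtaining $\mathcal A_{i+1}$.
   - (d) If (a) or (b) could not be completed, or if $D(\mathcal A_{i+1},\mathcal A_i)>2\delta_i$, return $\mathcal A_i$.
4. **Output:** $\mathcal A_{N'}$.

---

The algorithm needs neither $r$ nor $\varepsilon$. Its stopping rule is a form of Lepskii's method [24].

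### 2.1 Computational Complexity

Each round solves $\mathrm{poly}(n,\kappa,N)$ semidefinite programs of polynomial size, and adds at most $n\kappa^{O(1)}$ terms to the list. The programs have bounded domains. The ellipsoid method therefore either reports infeasibility or satisfies their constraints up to exponentially small error. Our deductions from these constraints tolerate such errors, so we treat the solutions as exact.

## 3 Main Results

The proofs of Lemmas 2.2 and 2.3, and of the results below, are in the supplementary material.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$, where $\boldsymbol X$ satisfies Assumption 1.1 and $\boldsymbol Y$ is arbitrary. With probability at least $1-2^{-N}$, Algorithm 1 returns a list $\hat{\mathcal T}$ of rank one tensors with*

$$D(\hat{\mathcal T},\mathcal T)\le\kappa^{C}\|\boldsymbol Y\|_1+2^{-N}\|\boldsymbol Z\|_1.$$

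*Its running time is polynomial in $n,\kappa,N$ and the bit length of $\boldsymbol Z$. Keeping only the $r$ largest terms at most doubles the error.*

The first consequence is a uniqueness theorem whose stability constant is free of the rank and the dimension.

**Corollary 3.2.** *Suppose $\boldsymbol X,\boldsymbol X'$ have decompositions $\mathcal T,\mathcal T'$, possibly of different lengths, that both satisfy Assumption 1.1. Then $D(\mathcal T,\mathcal T')\le\kappa^C\|\boldsymbol X-\boldsymbol X'\|_1$.*

When $\lambda$ and the factors are probability vectors, $\boldsymbol X$ is the law of a three-view mixture. The case $U=V=W$ is the single topic model with three words per document.

**Corollary 3.3.** *Let a three-view mixture with a known number $r$ of components satisfy Assumption 1.1. Draw at least $10^4n^3/\delta^2$ samples, and let an adversary inspect them and replace a $\delta$ fraction. In time polynomial in $\kappa$ and the sample size, with probability at least $0.9$, one can find parameters that satisfy, after relabeling,*

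$$\sum_{h=1}^r\Big[|\hat\lambda_h-\lambda_h|+\lambda_h\big(\|\hat u_h-u_h\|_1+\|\hat v_h-v_h\|_1+\|\hat w_h-w_h\|_1\big)\Big]\le\kappa^{O(1)}\delta.$$

The bound of Theorem 3.1 has the right form, apart from the value of $C$.

**Proposition 3.4.** *For $\kappa\ge3$, no procedure can guarantee error less than $0.4\,\kappa^3\|\boldsymbol Y\|_1$ under Assumption 1.1, even for $n=r=2$.*

## 4 Extensions

1) **Higher order and overcomplete models.** Group the modes into three blocks and apply Theorem 3.1. Only the three matrices of product vectors must satisfy Assumption 1.1, so $r$ may exceed $n$. For example, suppose some rule guesses each topic from $L$ words with probability $2/3$. Then blocks of $L$ words have $\kappa\le3$. Corollary 3.3, followed by taking marginals, learns the model from documents of $3L$ words with error $O(\delta)$ in time $\mathrm{poly}(n^L,1/\delta)$.

2) **Hidden Markov models.** Take a stationary model with emission matrix $O$, transition matrix $P$ and time reversal $\tilde P$, each with $\ell_1$ condition number at most $\kappa$. Three consecutive observations form a mixture with factors $O\tilde P,O,OP$. From $\delta$-corrupted independent triples, Corollary 3.3 estimates the stationary law $\lambda$ and $O$ with weighted error $d=\kappa^{O(1)}\delta$.

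   Let $\hat M$ be the empirical law of two consecutive observations. Minimize $\|\hat M-\hat OJ\hat O^T\|_1+\|J\mathbf 1-\hat\lambda\|_1+\|J^T\mathbf 1-\hat\lambda\|_1$ over $J\ge0$. If both marginals of $J$ are within $O(d)$ of $\lambda$, replacing $\hat O$ by $O$ changes the first term by $O(d)$. So the true law $J^*$ of two consecutive states has value $O(d)$, and the minimizer satisfies $\|J-J^*\|_1\le\kappa^2\|O(J-J^*)O^T\|_1=O(\kappa^2d)$.

---

# Supplementary Material

## 1 The Subroutines

Choose parameters

$$\eta/\kappa\gg\tau\gg\alpha\gg\zeta\gg\beta\gg\sigma\gg\omega\gg\rho\gg\mu,$$

each equal to the $C_0$-th power of the previous one, for a large absolute constant $C_0$. Each parameter is then smaller than any fixed monomial in $1/\kappa$ and the earlier parameters that occurs below, constant factors included. Choose $C_1$ so that the hypothesis of Lemma 2.2 reads $\varepsilon\le\mu^5$. Put $m=\lceil\omega^{-6}\rceil$ and $M=8\kappa^3/\tau^2$.

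With the convention $0/0=0$, define

$$\hat p(x)=\|Z_x\|_1,\qquad \hat S_x=\frac{Z_x}{\hat p(x)},\qquad \hat q_x(y)=\sum_z|\hat S_x(y,z)|,$$

$$\hat p_2(y)=\sum_x\hat p(x)\hat q_x(y),\qquad \hat Q(x,x')=\sum_y\hat q_x(y)\frac{\hat p(x')\hat q_{x'}(y)}{\hat p_2(y)}.$$

Thus $\hat Q$ is the random walk $x\to y\to x'$ with weights $|\boldsymbol Z|$.

For a matrix $A$ with rows $A_y$, put $\mathcal E(A,F)=\sum_y\|A_yF\|_2^2/\|A_y\|_1$. This is linear in $FF^T$. For every probe $F$, Cauchy–Schwarz and (3) give

$$\|AF\|_{1,2}^2/\|A\|_1\le\mathcal E(A,F)\le\kappa\|AF\|_{1,2}. \tag{5}$$

The distance between pairs $(v,w)$ and $(v',w')$ is the larger of $\min_\pm\|v\pm v'\|_1$ and $\min_\pm\|w\pm w'\|_1$.

---

**Algorithm 2** $\mathrm{COARSE}(\boldsymbol Z,\eta)$

1. For each $x$ with $\hat p(x)>0$:
   - (a) Draw $x_1,\dots,x_m$ from $\hat Q(x,\cdot)$ and $t_1,\dots,t_m$ uniformly from $[-1,1]$, all independently. Put $\hat R=\frac1m\sum_it_i\hat S_{x_i}$.
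   - (b) Let $B_{x'}=\{y:\hat q_{x'}(y)>\beta^{-3}\hat q_x(y)\}$. Let $\hat B$ have the row $\hat Q(x,x')\hat S_{x'}(y,\cdot)$ for each $x'$ and each $y\in B_{x'}$.
   - (c) For each $\theta$ in a grid of spacing $\mu^3$ on $[-\kappa/\tau,\kappa/\tau]$, use semidefinite programming to seek a probe $F$ with
   $$\mathcal E(\hat S_x,F)\ge\tau^2/4,\qquad\mathcal E(\hat B,F)\le\beta^2,\qquad\mathcal E(\hat R-\theta\hat S_x,F)\le\mu^2. \tag{6}$$
   If one exists, scale the nonzero rows of $\hat S_xF$ to unit Euclidean length, and choose among them the vector $d$ maximizing $\|\hat S_xFd\|_1$. Put $\hat v=\hat S_xFd/\|\hat S_xFd\|_1$.
   - (d) Repeat (b) and (c) with all slices transposed, keeping $\hat Q,x_i,t_i$, to obtain $\hat w$. *Accept* $\theta$ if both programs are feasible.
   - (e) Take a maximal set of accepted values that are pairwise more than $2\rho$ apart. If it has at most $M$ elements, cast each of their pairs $(\hat v,\hat w)$ as a *vote* of weight $\hat p(x)$.
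2. The *score* of a vote is the total weight of the votes within distance $2\alpha$ of it. Scan the votes by decreasing score, retaining each that is more than $6\alpha$ from all those already retained. Denote the retained votes by $(\hat v_j,\hat w_j)$ and their scores by $s_j$.
3. Find probes $\Psi,\Xi$ minimizing $\sum_js_j\|\Psi^T\hat v_j-e_j\|_2$ and $\sum_js_j\|\Xi^T\hat w_j-e_j\|_2$.
4. **Output:** the terms $\boldsymbol Z(\cdot,\psi_j,\xi_j)\otimes\hat v_j\otimes\hat w_j$.

---

For the second subroutine, let $\gamma=c_0\kappa^{-6}$ for a small absolute constant $c_0$. Write the nonzero input terms as $\boldsymbol A_j=\hat\lambda_j\hat u_j\otimes\hat v_j\otimes\hat w_j$, normalized as in (1).

---

**Algorithm 3** $\mathrm{PURIFY}(\boldsymbol Z,\mathcal A,\delta)$

1. Find a probe $\Phi$ minimizing $\sum_j\hat\lambda_j\|\Phi^T\hat u_j-e_j\|_2$, and similarly $\Psi,\Xi$. Delete each $j$ for which one of its three Euclidean residuals exceeds $1/4$.
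2. For the remaining $j$, find a probe $F$, vectors $a_j,b_j$ and numbers $d_j,s_j\in[0,1]$ such that
$$\Big\|\Big(\boldsymbol Z(\cdot,\cdot,f_j)-\hat\lambda_j(s_j\hat u_j\hat v_j^T+a_j\hat v_j^T+\hat u_jb_j^T)\Big)\Big\|_{1,2}\le16\gamma\delta,$$
$$\|a_j\|_1,\|b_j\|_1\le d_j\le\gamma s_j,\qquad\langle f_j,\hat w_j\rangle\ge s_j/2,\qquad\sum_j\hat\lambda_j\big(d_j+\gamma(1-s_j)\big)\le15\delta.$$
3. Solve the same program with modes 2 and 3 exchanged, marking its variables with primes. *Keep* $j$ if $s_j,s_j'\ge1/2$.
4. For kept $j$, put $M_j=\hat\lambda_js_j(\hat u_j+a_j/s_j)(\hat v_j+b_j/s_j)^T$ and $c_j=\hat w_j+b_j'/s_j'$.
5. **Output:** the terms $\boldsymbol A_j'=M_j\otimes c_j/\langle f_j,c_j\rangle$.

---

## 2 Proofs

We repeatedly use the elementary inequality

$$\|a\|_1\,\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le2\|a-b\|_1. \tag{7}$$

### 2.1 The Coarse Decomposition

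In this subsection $\sum_h\lambda_h\le1$ and $\varepsilon\le\mu^5$. Define $p,S_x,q_x,p_2,Q$ from $\boldsymbol X$ as their hatted versions were defined from $\boldsymbol Z$. The measures $p$ and $p_2$ have total mass at most one, and $p$ is stationary for $Q$.

Put $\pi_x(h)=\lambda_hu_h(x)/p(x)$. By (2),

$$S_x=V\,\mathrm{diag}(\pi_x)W^T,\qquad\|\pi_x\|_1\le\kappa,\qquad q_x(y)\ge\frac1\kappa\sum_h|\pi_x(h)||v_h(y)|. \tag{8}$$

Let $\nu_x=\|\hat S_x-S_x\|_1\le2$, and define the local noise level

$$\varepsilon_x=\nu_x+\mathbb E_{x'\sim Q(x,\cdot)}\nu_{x'}+\|\hat Q(x,\cdot)-Q(x,\cdot)\|_1.$$

By (7) and stationarity, each of the first two terms has $p$-weighted sum at most $2\varepsilon$. Applying (7) to both steps of the walk bounds the weighted sum of the third by $4\varepsilon$. Hence $\sum_xp(x)\varepsilon_x\le8\varepsilon$. When $p(x),\hat p(x)>0$, we also have $\mathbb E_{x'\sim\hat Q(x,\cdot)}\nu_{x'}\le\varepsilon_x$.

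Call $h$ *$t$-visible* if $\sum_xp(x)\phi_h^*(x)^2$ and $\sum_yp_2(y)\psi_h^*(y)^2$ are both at most $\lambda_h/t$. The word *visible* alone means $\zeta$-visible.

**Lemma S.1.** *The components that are not $t$-visible have total weight at most $2\kappa^2t$. Moreover, the following hold, with $p(x)>0$ and expectations over $x'\sim Q(x,\cdot)$.*

*(a) If $h$ is $2\tau$-visible, then $p\{x:|\pi_x(h)|\ge\tau\}\ge\tau\lambda_h/\kappa^2$.*

*(b) If $g$ is visible, then $\mathbb E\,\pi_{x'}(g)^2\ge\kappa^{-2}\zeta^3|\pi_x(g)|$.*

*(c) If $g\ne h$ are visible and $|\pi_x(g)|,|\pi_x(h)|\ge\omega$, then $\Gamma(x')=\pi_{x'}(h)\pi_x(g)-\pi_{x'}(g)\pi_x(h)$ satisfies $\mathbb E|\Gamma(x')|\ge\kappa^{-3}\zeta^2\omega^3$.*

*Proof.* Since $\Phi^*$ is a probe, $\sum_h\sum_xp(x)\phi_h^*(x)^2\le\kappa^2$. The same holds in mode 2, and the first claim follows.

If $h$ is $t$-visible, Cauchy–Schwarz applied to $\langle u_h,\phi_h^*\rangle=\langle v_h,\psi_h^*\rangle=1$ gives

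$$\sum_xp(x)\pi_x(h)^2\ge t\lambda_h,\qquad\sum_y\frac{\lambda_hv_h(y)^2}{p_2(y)}\ge t. \tag{9}$$

Since $\sum_xp(x)|\pi_x(h)|=\lambda_h$, the first inequality with $t=2\tau$ yields $2\tau\lambda_h\le\tau\lambda_h+\kappa^2p\{x:|\pi_x(h)|\ge\tau\}$. This proves (a).

Insert (8) twice in the definition of $Q$, keep only the terms with equal component indices, and use the second inequality in (9). We obtain

$$Q(x,x')\ge\kappa^{-2}\zeta\sum_{g\text{ visible}}|\pi_x(g)||u_g(x')|. \tag{10}$$

By (9), $\sum_{x'}|u_g(x')||\pi_{x'}(g)|\ge\zeta$. Jensen's inequality then gives $\sum_{x'}|u_g(x')|\pi_{x'}(g)^2\ge\zeta^2$, and (b) follows from (10).

For (c), assume $\lambda_h\ge\lambda_g$. We have $\sum_{x'}p(x')\Gamma(x')\phi_h^*(x')=\lambda_h\pi_x(g)$, so Cauchy–Schwarz gives $\sum_{x'}p(x')\Gamma(x')^2\ge\zeta\omega^2\lambda_h$. Also

$$|u_g(x')|+|u_h(x')|\ge\frac{p(x')\,(|\pi_{x'}(g)|+|\pi_{x'}(h)|)}{\lambda_h}\ge\frac{p(x')|\Gamma(x')|}{\kappa\lambda_h}.$$

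Substitute this in (10), multiply by $|\Gamma(x')|$ and sum over $x'$. □

Call $x$ *regular* if $p(x)>0$, $\varepsilon_x\le\mu^4$ and $\sum_{g\text{ not visible}}|\pi_x(g)|\le\sqrt\zeta$. By Markov's inequality, the other indices have $p$-measure at most $8\mu+2\kappa^2\sqrt\zeta\le\alpha^2$.

**Lemma S.2.** *Let $x$ be regular. With probability at least $1-\alpha^2$, every vote cast by $x$ is within $\alpha$ of some $(v_g,w_g)$, and $x$ casts such a vote for every $g$ with $|\pi_x(g)|\ge\tau$.*

*Proof.* Write $\pi,S,\hat S$ for $\pi_x,S_x,\hat S_x$. Put $\bar\pi=\frac1m\sum_it_i\pi_{x_i}$ and $R=V\mathrm{diag}(\bar\pi)W^T$. Let $H$ be the set of visible $g$ with $|\pi(g)|\ge\omega$. For $g\in H$, the corresponding eigenvalue of the pencil is $\theta_g=\bar\pi(g)/\pi(g)$.

*The eigenvalues are separated.* Fix $g\ne h$ in $H$. Since $|\Gamma|\le\kappa^2$, Lemma S.1(c) shows that the mean of $|\Gamma|$ under $\hat Q(x,\cdot)$ is at least $\kappa^{-3}\zeta^2\omega^3-\kappa^2\mu^4\ge2\omega^4$. So each sample has $|\Gamma(x_i)|\ge\omega^4$ with probability at least $\omega^4/\kappa^2$. Some sample has this property except with probability $e^{-1/\omega}$. Now

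$$\pi(g)\pi(h)(\theta_h-\theta_g)=\frac1m\sum_it_i\Gamma(x_i).$$

Using the randomness of the coefficient of that sample, $|\theta_h-\theta_g|\le4\rho$ has conditional probability at most $4\kappa^2m\rho/\omega^4$. There are at most $(\kappa/\omega)^2$ pairs. In addition, $\mathbb E\|\hat R-R\|_1\le\mu^4$.

Hence, with probability at least $1-\alpha^2$, the eigenvalues are more than $4\rho$ apart and $\|\hat R-R\|_1\le\mu^3$. We assume both from now on.

*Large components are accepted.* Suppose $|\pi(h)|\ge\tau$. Then $h\in H$ by regularity, and $|\theta_h|\le\kappa/\tau$. Take a grid point $\theta$ within $\mu^3$ of $\theta_h$, and let $F$ be the single column $\xi_h^*$. Then $S_{x'}F=\pi_{x'}(h)v_h$ for every $x'$. Consequently $\|\hat SF\|_1\ge\tau/2$ and $\|(\hat R-\theta\hat S)F\|_1\le3\kappa\mu^3$.

By its definition, $B_{x'}$ has $\hat q_x$-measure at most $\beta^3$. By (8), $|v_h|\le\kappa q_x/\tau$. Therefore

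$$\|\hat BF\|_1\le\kappa^2\tau^{-1}(\beta^3+\mu^4)+\kappa\mu^4.$$

These three bounds and (5) show that $F$ satisfies (6).

*Every solution isolates one component.* Let $F$ satisfy (6) at some $\theta$. Put $c_g=\|F^Tw_g\|_2\le\kappa$ and $b_g=\sum_y\hat q_x(y)|\psi_g^*(y)|$. Note that $\sum_gb_g^2\le\kappa^2$. We bound $\sum_g|\pi(g)|c_g$ over four sets of indices.

(i) The components that are not visible contribute at most $\kappa\sqrt\zeta$.

(ii) Consider the visible $g$ with $b_g\le\sigma$. We have $\pi_{x'}(g)w_g^TF=\psi_g^{*T}S_{x'}F$. Replace $S_{x'}$ by $\hat S_{x'}$ and split its rows according to $B_{x'}$. For $y\notin B_{x'}$, row $y$ of $\hat S_{x'}F$ has norm at most $\kappa\beta^{-3}\hat q_x(y)$. Thus

$$|\pi_{x'}(g)|c_g\le\kappa(\beta^{-3}\sigma+E_{x'}),\qquad E_{x'}=\sum_{y\in B_{x'}}\|\hat S_{x'}(y,\cdot)F\|_2+\kappa\nu_{x'}.$$

Multiply by $|\pi_{x'}(g)|$ and sum over these $g$:

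$$\sum_g\pi_{x'}(g)^2c_g\le\kappa^2(\beta^{-3}\sigma+E_{x'}).$$

By (5) and (6), the mean of $E_{x'}$ under $\hat Q(x,\cdot)$ is at most $\beta+\kappa\mu^4$. The left side never exceeds $\kappa^3$, so averaging it under $Q$ instead of $\hat Q$ costs at most $\kappa^3\mu^4$. By Lemma S.1(b), this set contributes at most $\kappa^4\zeta^{-3}(\beta^{-3}\sigma+\beta+2\kappa\mu^4)$.

(iii) At most $\kappa^2/\sigma^2$ components have $b_g>\sigma$. Those among them with $|\pi(g)|<\omega$ contribute at most $\kappa^3\omega/\sigma^2$.

(iv) By Lemma 2.1(a), (5) and (6),

$$\sum_g|\bar\pi(g)-\theta\pi(g)|\,c_g\le\kappa\|(R-\theta S)F\|_{1,2}\le2\kappa^2\mu/\tau.$$

So the $g\in H$ with $|\theta_g-\theta|>\rho$ contribute at most $2\kappa^2\mu/(\tau\rho)$.

These four bounds, together with $\|(\hat S-S)F\|_{1,2}\le\kappa\mu^4$, sum to at most $\alpha^2$. An index outside all four sets lies in $H$ and has $|\theta_g-\theta|\le\rho$, so there is at most one. There must be one, because $\|\hat SF\|_{1,2}\ge\tau^2/(4\kappa)$ by (5) and (6). For this $g$,

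$$\hat SF=v_gc^T+E,\qquad\|E\|_{1,2}\le\alpha^2,\qquad\frac{\tau^2}{8\kappa}\le\|c\|_2\le\kappa|\pi(g)|. \tag{11}$$

*Rounding.* Some $y$ with $v_g(y)\ne0$ has $\|E_y\|_2\le\alpha^2|v_g(y)|$. The direction $d$ of that row of $\hat SF$ satisfies $|\langle c,d\rangle|\ge\|c\|_2-2\alpha^2$. Hence the direction chosen by the algorithm has $\|\hat SFd\|_1\ge\|c\|_2-3\alpha^2$. The vector $\hat SFd$ is within $\alpha^2$ of a multiple of $v_g$, so (7) puts $\hat v$ within $\alpha$ of $\pm v_g$.

The same arguments apply to the transposed program. It isolates the same $g$, since $\theta$ determines $g$. Accepted values belonging to the same component are at most $2\rho$ apart, and those belonging to different components are more than $2\rho$ apart. Step 1(e) therefore selects exactly one value for each accepted component. By (8) and (11), there are at most $M$ of them. □

*Proof of Lemma 2.2.* Call $x$ *successful* if it is regular and the conclusion of Lemma S.2 holds for it. Define the loss

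$$L(x)=p(x)\mathbf 1[x\text{ unsuccessful}]+|\hat p(x)-p(x)|.$$

Its sum has expectation at most $2\alpha^2+\varepsilon$. So $\sum_xL(x)\le\alpha$ with probability at least $0.9$, which we now assume. Call the votes of successful indices *honest*. All votes together have weight at most $2M$, and the dishonest ones have weight at most $M\alpha$.

The balls of radius $2\alpha$ around retained votes are disjoint. Call a retained vote *genuine* if its ball contains an honest vote. It is then within $3\alpha$ of some $(v_g,w_g)$. Different genuine votes have different $g$, since they are more than $6\alpha$ apart.

In Step 3, compare with the probe whose column $j$ is $\pm\psi_g^*$ for genuine $j$ and zero otherwise. Its residual is at most $3\kappa\alpha$ on genuine votes and at most $2\kappa$ on the others. So the optimum is at most $8\kappa M\alpha$.

Let $m_h$ be the weight of the honest votes for $h$. Call $h$ *found* if $m_h\ge\tau\lambda_h/(2\kappa^2)$. An honest vote for $h$ has score at least $m_h$. Hence for each found $h$, some retained vote $j(h)$ has score at least $m_h$ and lies within $7\alpha$ of $(v_h,w_h)$. By (2), the map $h\mapsto j(h)$ is injective. Adjust the signs of $v_h,w_h$ to match this vote, compensating in $u_h$. Then

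$$\sum_{h\text{ found}}\lambda_h\|\Psi^Tv_h-e_{j(h)}\|_2\le\frac{2\kappa^2}\tau\,(8\kappa M\alpha+14\kappa M\alpha)=O(\kappa^6\alpha/\tau^3), \tag{12}$$

and the same holds for $\Xi^Tw_h$.

If $h$ is $2\tau$-visible but not found, Lemma S.1(a) shows that $L$ sums to at least $\tau\lambda_h/(2\kappa^2)$ over $\{x:|\pi_x(h)|\ge\tau\}$. Each $x$ belongs to at most $\kappa/\tau$ such sets. So the components that are not found have total weight

$$\ell\le4\kappa^2\tau+2\kappa^3\alpha/\tau^2.$$

Finally,

$$\boldsymbol Z(\cdot,\psi_j,\xi_j)=\sum_h\lambda_h(\Psi^Tv_h)_j(\Xi^Tw_h)_j\,u_h+\boldsymbol Y(\cdot,\psi_j,\xi_j).$$

For $b=\Psi^Tv_h$ and $c=\Xi^Tw_h$, the entrywise product satisfies

$$\|b\circ c\|_1\le\kappa^2,\qquad\|b\circ c-e_j\|_1\le\kappa\|b-e_j\|_2+\|c-e_j\|_2.$$

Pair output $j(h)$ with $\boldsymbol T_h$ for each found $h$, and pair all other terms with zero. By (4) and (12), the distance is at most

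$$\kappa^2\varepsilon+(\kappa^2+1)\ell+O(\kappa^7\alpha/\tau^3)+14\alpha\le\eta.\qquad\square$$

### 2.2 Purification

**Lemma S.3.** *Let $\boldsymbol A=\hat\lambda\hat u\otimes\hat v\otimes\hat w$ and $\boldsymbol T=\lambda u\otimes v\otimes w$ be normalized as in (1), with $\|\boldsymbol A-\boldsymbol T\|_1\le t\hat\lambda$. Then $|\lambda/\hat\lambda-1|\le t$. After sign changes that preserve $\boldsymbol T$, corresponding factors are within $14t$ in $\ell_1$. The same holds for rank one matrices.*

*Proof.* The first claim is the triangle inequality. By (7), the normalized tensors are within $2t$. Contracting with the sign vectors of $\hat v$ and $\hat w$ puts $\hat u$ within $2t$ of a multiple of $u$, and hence within $4t$ of $\pm u$. The other modes are alike. If the three signs have product $-1$, then $2\le12t+2t$, and the claim holds trivially. A matrix is the case $n_3=1$. □

The next lemma shows that contractions which are jointly close to rank one must isolate true components. It does not assume that the candidate matrices are close to the truth.

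**Lemma S.4.** *Let $F,\Phi,\Psi$ be probes. Let $M_j=m_ja_jb_j^T$, where $m_j>0$, $\|a_j\|_1=\|b_j\|_1=1$ and $\langle\phi_j,a_j\rangle,\langle\psi_j,b_j\rangle\ge\frac12$. Put $C_{gj}=\lambda_g\langle f_j,w_g\rangle$ and $\vartheta=\|(\boldsymbol X(\cdot,\cdot,f_j)-M_j)\|_{1,2}$. Then*

$$\sum_j\min\Big\{m_j,\ \min_g\|M_j-C_{gj}u_gv_g^T\|_1\Big\}=O(\kappa^5\vartheta).$$

*Proof.* Put $E_j=\boldsymbol X(\cdot,\cdot,f_j)-M_j$ and $\epsilon_j=2(\|E_j\psi_j\|_1+\|E_j^T\phi_j\|_1)/m_j$. By (3), $\sum_jm_j\epsilon_j\le4\kappa\vartheta$.

The vector $(M_j+E_j)\psi_j$ lies in the range of $U$, and $(M_j+E_j)^T\phi_j$ lies in the range of $V$. So there are $A_j,B_j\in\mathbb R^r$ with

$$\|UA_j-a_j\|_1+\|VB_j-b_j\|_1\le\epsilon_j.$$

Discard the indices with $\epsilon_j>1/(8\kappa)$. Their $m_j$ sum to $O(\kappa^2\vartheta)$.

For the others, put $\Delta_j=\mathrm{diag}(C_{\cdot j})-m_jA_jB_j^T$. Then $\|U\Delta_jV^T-E_j\|_1\le2m_j\epsilon_j$, so Lemma 2.1(a) gives $\|(\Delta_j)\|_{1,2}\le9\kappa^3\vartheta$. Define $d_j$ by

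$$m_jd_j=\sum_{g,h}|\Delta_j(g,h)|\big(|\langle\phi_j,u_g\rangle|+|\langle\psi_j,v_h\rangle|\big).$$

Cauchy–Schwarz in $j$ gives $\sum_jm_jd_j\le18\kappa^4\vartheta$. Discard the indices with $d_j>1/(32\kappa)$. Their $m_j$ sum to $O(\kappa^5\vartheta)$.

Fix a remaining $j$. We have

$$\sum_g|\langle\phi_j,u_g\rangle||A_j(g)|\ge\langle\phi_j,UA_j\rangle\ge\tfrac14.$$

Hence for some $g$ with $A_j(g)\ne0$, row $g$ of $\Delta_j$ has $\ell_1$ norm at most $4m_jd_j|A_j(g)|$. Off the diagonal, this row equals $-m_jA_j(g)B_j^T$. With $t=B_j(g)$, it follows that $\|B_j-te_g\|_1\le4d_j$, and so

$$\|b_j-tv_g\|_1\le\epsilon_j+4d_j\le\frac1{4\kappa}.$$

This gives $|t|\le2$ and $|\langle\psi_j,v_g\rangle|\ge1/8$. By the definition of $d_j$, column $g$ of $\Delta_j$ then satisfies $\|C_{gj}e_g-m_jtA_j\|_1\le8m_jd_j$. Applying $U$ gives $\|C_{gj}u_g-m_jta_j\|_1\le m_j(8d_j+2\epsilon_j)$. Therefore

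$$\|M_j-C_{gj}u_gv_g^T\|_1\le m_j(3\epsilon_j+12d_j).$$

Summing over $j$ completes the proof. □

*Proof of Lemma 2.3.* Fix a set $G$ and a pairing showing that $\mathcal A$ is $(\delta,\ell)$-good. Let $\boldsymbol A_j$ be at distance $t_j\hat\lambda_j$ from its partner, which is either zero or $\boldsymbol T_{h(j)}$. Then $\sum_j\hat\lambda_jt_j\le\delta$. Align the signs by Lemma S.3. We choose $C_2\ge1/c_0$, so that $\kappa\varepsilon\le\gamma\delta$.

*Step 1.* The probe with columns $\phi_{h(j)}^*$, or zero where the partner is zero, has objective value at most $14\kappa\delta$. The other modes are alike. So the deleted terms have total weight $O(\kappa\delta)$. Distinct remaining terms satisfy

$$\|\hat u_j\pm\hat u_{j'}\|_1\ge(\sqrt2-\tfrac12)/\kappa, \tag{13}$$

as we see by applying $\Phi^T$.

*The programs are feasible.* Call $j$ *close* if $15t_j\le\gamma$. For close $j$, with $h=h(j)$, take

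$$s_j=1,\quad d_j=15t_j,\quad f_j=\xi_h^*,\quad a_j=(\lambda_h/\hat\lambda_j)u_h-\hat u_j,\quad b_j=v_h-\hat v_j.$$

For the other $j$, set all variables to zero. The residual in the first constraint is $\boldsymbol Y(\cdot,\cdot,f_j)+\hat\lambda_ja_jb_j^T$, whose norm as a family is at most $\kappa\varepsilon+15\gamma\delta$. The other constraints follow from Lemma S.3, since each $j$ contributes at most $15\hat\lambda_jt_j$ to the last one. The second program is symmetric.

*The output is accurate.* Consider any solutions, and restrict attention to kept $j$. The matrix $M_j$ differs from the linear expression in Step 2 by $\hat\lambda_ja_jb_j^T/s_j$. These differences have total $\ell_1$ norm at most $15\gamma\delta$. Hence

$$\|(\boldsymbol X(\cdot,\cdot,f_j)-M_j)\|_{1,2}\le32\gamma\delta.$$

We have $\hat\lambda_j/4\le\|M_j\|_1\le2\hat\lambda_j$, and the normalized factors of $M_j$ are within $2\gamma$ of $\hat u_j,\hat v_j$. So Lemma S.4 applies with the probes of Step 1. It applies equally to the matrices $M_j'$ of the second program.

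Let $\hat\lambda_j\eta_j$ be the sum of the two $j$-th summands in these applications. Then $\sum_j\hat\lambda_j\eta_j=O(\kappa^5\gamma\delta)$. Call $j$ *certified* if $\eta_j\le c_1/\kappa$, for a small absolute constant $c_1$.

The uncertified terms have $\sum\hat\lambda_j=O(\kappa^6\gamma\delta)$. Since $\langle f_j,c_j\rangle\ge\frac14-\kappa\gamma\ge\frac18$, every output satisfies $\|\boldsymbol A_j'\|_1\le32\hat\lambda_j$.

For certified $j$, there are $g=g(j)$ and $g'$ such that $M_j$ is within $\hat\lambda_j\eta_j$ of $\lambda_g\langle f_j,w_g\rangle u_gv_g^T$, and $M_j'$ is within $\hat\lambda_j\eta_j$ of a multiple of $u_{g'}w_{g'}^T$. By Lemma S.3, both $\pm u_g$ and $\pm u_{g'}$ are within $O(\eta_j+\gamma)$ of $\hat u_j$. Thus $g=g'$ by (2), and $j\mapsto g(j)$ is injective by (13).

Lemma S.3 also puts $\bar c_j=c_j/\|c_j\|_1$ within $O(\eta_j)$ of $\pm w_g$. Since $\langle f_j,\bar c_j\rangle\ge1/16$ and $\|f_j\|_\infty\le\kappa$,

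$$\Big\|\frac{c_j}{\langle f_j,c_j\rangle}-\frac{w_g}{\langle f_j,w_g\rangle}\Big\|_1=O(\kappa\eta_j).$$

Therefore $\|\boldsymbol A_j'-\boldsymbol T_g\|_1=O(\kappa\hat\lambda_j\eta_j)$.

Let $G'=\{g(j):j\text{ certified}\}$. The output is within $O(\kappa^6\gamma\delta)$ of $(\boldsymbol T_g)_{g\in G'}$. The implied constant does not depend on $c_0$, so this is at most $\delta/2$ when $c_0$ is small.

*Little mass is lost.* If $j$ is close, kept and certified, then $g(j)=h(j)$ by (2). Every other $j$ falls in one of four classes:

- those deleted in Step 1, of total weight $O(\kappa\delta)$;
- those that are not close, of total weight at most $15\delta/\gamma$;
- those rejected in Step 3, of total weight at most $60\delta/\gamma$ by the last constraint;
- those that are uncertified, of total weight $O(\kappa^6\gamma\delta)$.

The weight of $G\setminus G'$ exceeds the sum of these by at most $\delta$. It is therefore at most $K\delta$ when $C_2$ is large. □

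### 2.3 The Main Results

*Proof of Theorem 3.1.* Put $K'=2^kK=\kappa^{O(1)}$. Suppose $D(\mathcal A_i,\mathcal T)\le\delta_i$ and $\delta_i\ge K'\varepsilon$. By Lemma 2.3, the list $\mathcal B$ in Step 3(a) is $(2^{-k}\delta_i,2K\delta_i)$-good. Let $G$ be the corresponding set. The input to COARSE is

$$\frac1{2K\delta_i}\sum_{h\notin G}\boldsymbol T_h+\boldsymbol Y',\qquad\|\boldsymbol Y'\|_1\le\frac{\varepsilon+2^{-k}\delta_i}{2K\delta_i}\le2^{-k},$$

and its low-rank part has total weight at most one. So Lemma 2.2 applies.

By a Chernoff bound, more than half of the runs have error at most $\eta$, except with probability $2^{-N}/N'$. In that case an output can be selected, and it has error at most $3\eta$. Hence

$$D(\mathcal A_{i+1},\mathcal T)\le2^{-k}\delta_i+6\eta K\delta_i\le\delta_{i+1},$$

and the algorithm does not stop in this round.

By (2), $D(\mathcal A_0,\mathcal T)=\sum_h\lambda_h\le\kappa\|\boldsymbol X\|_1\le\delta_0/2+\kappa\varepsilon$. This is at most $\delta_0$ whenever $\delta_0\ge K'\varepsilon$.

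Let $i^*$ be the first index with $\delta_{i^*}<K'\varepsilon$, or $N'$ if that is smaller. By induction, with probability at least $1-2^{-N}$, the algorithm reaches $\mathcal A_{i^*}$ and $D(\mathcal A_{i^*},\mathcal T)\le\delta_{i^*}+\kappa\varepsilon$. The stopping rule limits all later movement to $\sum_{i\ge i^*}2\delta_i\le4\delta_{i^*}$. The final error is at most

$$5\delta_{i^*}+\kappa\varepsilon\le(5K'+\kappa)\varepsilon+2^{-N}\|\boldsymbol Z\|_1.$$

The running time was bounded in Section 2.1 of the main text.

In an optimal pairing, at most $r$ output terms have nonzero partners, and the others have total norm at most $D(\hat{\mathcal T},\mathcal T)$. The terms outside the $r$ largest have no greater total norm. Dropping them therefore at most doubles the error. □

*Proof of Corollary 3.2.* Run Algorithm 1 on $\boldsymbol Z=\boldsymbol X$. Theorem 3.1 applies both to $\mathcal T$, with $\boldsymbol Y=0$, and to $\mathcal T'$, with $\boldsymbol Y=\boldsymbol X-\boldsymbol X'$. For $N\ge2$, both conclusions hold for the same output with positive probability. Apply the triangle inequality and let $N\to\infty$. □

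*Proof of Corollary 3.3.* By Cauchy–Schwarz, the empirical tensor of $s$ clean samples has expected $\ell_1$ error at most $\sqrt{n^3/s}$. Its error is thus at most $\delta$ with probability $0.99$, and the adversary adds at most $2\delta$.

Apply Theorem 3.1 with $N=4+\lceil\log_2(1/\delta)\rceil$. Keep $r$ terms, padding with terms of weight zero if necessary, and take entrywise absolute values. This last step cannot increase the distance to nonnegative terms. If a resulting term is at distance $d_h$ from $\boldsymbol T_h$, taking marginals gives $|\hat\lambda_h-\lambda_h|\le d_h$ and $\lambda_h\|\hat u_h-u_h\|_1\le2d_h$. The other modes are alike. Sum over $h$. □

*Proof of Proposition 3.4.* Put $u(t)=\frac12(1+t,1-t)$ and $\theta=1/\kappa$. Consider

$$\boldsymbol X=\tfrac12u(\theta)^{\otimes3}+\tfrac12u(-\theta)^{\otimes3},\qquad\boldsymbol X'=\tfrac15u(2\theta)^{\otimes3}+\tfrac45u(-\theta/2)^{\otimes3}.$$

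We have $\|c_1u(a)+c_2u(b)\|_1=\max(|c_1+c_2|,|ac_1+bc_2|)$ and $\|c\|_1=\max_\pm|c_1\pm c_2|$. So $\boldsymbol X$ satisfies Assumption 1.1. So does $\boldsymbol X'$, because $\theta\le1/3$ and $c_1-c_2=\frac45(2c_1-\frac12c_2)-\frac35(c_1+c_2)$.

The two distributions of the parameter $t$ have equal moments up to order two, and their third moments differ by $1.5\theta^3$. Hence $\|\boldsymbol X-\boldsymbol X'\|_1=1.5\kappa^{-3}$. Comparing weights shows that the two decompositions are at distance at least $0.6$. Their midpoint is a corruption of size $0.75\kappa^{-3}$ of either tensor, and any answer has error at least $0.3$ for one of them. □
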